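# A Short Convergence Proof for an Implicit Algorithm for Generalized Mixed Equilibria with Variational Inequalities

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Ceng, Lur and Wen announced a convergence theorem for an implicit hybrid steepest-descent algorithm in a real Hilbert space. The algorithm seeks a common solution, assumed to exist, of finitely many generalized mixed equilibrium problems, finitely many variational inequalities for inverse strongly monotone mappings, and countably many nonexpansive fixed point problems. We give a short direct proof of the whole theorem under their conditions on the operators and step sizes. With $\liminf\beta_n>0$, the iterates converge strongly if $\sigma_n\to0$, $\sum\sigma_n=\infty$ and $\alpha_n/\sigma_n\to0$, and weakly if $\sum(\alpha_n+\sigma_n)<\infty$. Their additional hypothesis $\|x_n-x_{n+1}\|\to0$ is not needed.**

*Keywords: Generalized mixed equilibrium; Variational inequality; Hybrid steepest-descent method; W-mapping*

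## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection onto $C$, $\mathrm{Fix}(S)$ for the fixed point set of $S$, and $\rightharpoonup$ for weak convergence. A mapping with Lipschitz constant $1$ is called nonexpansive.

Given $A:C\to H$, the variational inequality problem asks for $x\in C$ with

$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solutions form the set $\mathrm{VI}(C,A)$. The generalized mixed equilibrium problem of Peng and Yao [2] also involves $\Theta:C\times C\to\mathbf R$ and $\varphi:C\to\mathbf R\cup\{+\infty\}$. It asks for $x\in C$ with $\varphi(x)<\infty$ and

$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

Its solutions form the set $\mathrm{GMEP}(\Theta,\varphi,A)$. The choice $\Theta=0$, $\varphi=0$ gives back (1.1).

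The customary conditions on the data are as follows, with $x,y,z$ ranging over $C$ in (A1)–(A4).

(A1) $\Theta(x,x)=0$.

(A2) $\Theta(x,y)+\Theta(y,x)\le0$.

(A3) $\limsup_{t\to0^+}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$.

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

(B1) Given $x\in H$ and $r>0$, one can find a bounded $D_x\subset C$ and $y_x\in C$ with $\Theta(z,y_x)+\varphi(y_x)-\varphi(z)+\frac1r\langle y_x-z,z-x\rangle<0$ for all $z\in C\setminus D_x$.

(B2) $C$ is bounded.

**Proposition 1.1** (see [2,3]). Suppose that (A1)–(A4) and one of (B1), (B2) hold, and that $\varphi$ is proper, convex and lower semicontinuous. For every $r>0$ and $x\in H$, exactly one $z\in C$ satisfies $\varphi(z)<\infty$ and

$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

This point is denoted by $T_r^{(\Theta,\varphi)}x$, and $T_r^{(0,0)}=P_C$. The proposition serves only to define the mappings that occur in the algorithm. Every estimate for them is proved below.

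Ceng, Guu and Yao [4] treated one problem (1.2) together with finitely many nonexpansive mappings, building on Yamada [5] and on Colao, Marino and Xu [6]. Ceng, Lur and Wen [1] extended the setting to finite families of problems (1.1) and (1.2) and a countable family of nonexpansive mappings. Their convergence theorem [1, Theorem 2.1] is stated without proof, and we know of no published proof of that exact statement.

There is, however, an established route to such results. Its basic idea goes back to Bruck and Reich [7]: a step that barely reduces the distance to a solution barely moves the point. This is combined with Maingé's study [8] of the indices at which that distance increases. Abstract versions are due to Aoyama and Kohsaka [9] and to Aoyama and Toyoda [10]. The closest work is that of Sulaver [11], who proves strong convergence of a different implicit scheme involving an equilibrium problem, two variational inequalities and $W$-mappings.

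In this paper we prove both parts of the theorem of [1], using the ideas of [7,8] in a shorter argument. One inequality handles all the equilibrium and projection steps, and the triangle inequality handles the implicit step. Strong convergence then follows from a single one-step bound, with no prior proof of boundedness, no division into cases and no auxiliary lemma on real sequences. Besides the definition of $T_r^{(\Theta,\varphi)}$, we use only elementary Hilbert space facts and Banach's contraction principle.

## 2 Main Results

A mapping $A$ is *$\eta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ on its domain. It is *$\nu$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ there. The constants $\eta,\nu$ are positive.

Take nonexpansive mappings $T_k:H\to H$ and numbers $\lambda_k\in(0,1)$, $k\ge1$. The $W$-mappings of Shimoji and Takahashi [12] are given by

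$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$

The remaining data are listed below, where $M,N\ge1$, $1\le k\le M$ and $1\le i\le N$.

- Each pair $(\Theta_k,\varphi_k)$ satisfies the hypotheses of Proposition 1.1.
- $A_k:H\to H$ is $\mu_k$-inverse strongly monotone, and $\{r_{k,n}\}\subset[e_k,f_k]\subset(0,2\mu_k)$.
- $B_i:C\to H$ is $\eta_i$-inverse strongly monotone, and $\{\lambda_{i,n}\}\subset[a_i,b_i]\subset(0,2\eta_i)$.
- $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $0<\mu<2\eta/\kappa^2$, and $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.
- $f:H\to H$ is $l$-Lipschitzian, and $0\le\gamma l<\tau$.
- $V:H\to H$ is bounded and linear.
- $\{\alpha_n\},\{\beta_n\},\{\sigma_n\}\subset(0,1)$.

Starting from $x_1\in H$, the algorithm of [1] reads

$$\begin{cases}
u_n=T^{(\Theta_M,\varphi_M)}_{r_{M,n}}(I-r_{M,n}A_M)\cdots T^{(\Theta_1,\varphi_1)}_{r_{1,n}}(I-r_{1,n}A_1)x_n,\\
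z_n=P_C(I-\lambda_{N,n}B_N)\cdots P_C(I-\lambda_{1,n}B_1)u_n,\\
y_n=\alpha_n\gamma f(y_n)+\beta_nz_n+((1-\beta_n)I-\alpha_nV)W_ny_n,\\
x_{n+1}=\sigma_n\gamma f(y_n)+(I-\sigma_n\mu F)W_ny_n.
\end{cases}\tag{2.1}$$

**Theorem 2.1.** With the data above, suppose that

$$\Omega:=\bigcap_{n=1}^\infty\mathrm{Fix}(T_n)\cap\bigcap_{k=1}^M\mathrm{GMEP}(\Theta_k,\varphi_k,A_k)\cap\bigcap_{i=1}^N\mathrm{VI}(C,B_i)\ne\emptyset$$

and $\liminf_n\beta_n>0$. Let $\{x_n\},\{u_n\},\{z_n\},\{y_n\}$ satisfy (2.1).

(I) If $\sigma_n\to0$, $\sum\sigma_n=\infty$ and $\alpha_n/\sigma_n\to0$, then $\{x_n\}$ converges strongly to the point $x^*=P_\Omega(I-(\mu F-\gamma f))x^*$, which is the only solution in $\Omega$ of

$$\langle(\gamma f-\mu F)x^*,y-x^*\rangle\le0,\quad\forall y\in\Omega.\tag{2.2}$$

(II) If $\sum\alpha_n<\infty$ and $\sum\sigma_n<\infty$, then $\{x_n\}$ converges weakly to a point of $\Omega$.

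In both parts $\alpha_n\to0$. The right side of the third line of (2.1) is Lipschitzian in $y_n$ with constant $1-\beta_n+\alpha_n(\gamma l+\|V\|)$, so that line has a unique solution for all large $n$. For the finitely many other $n$, its solvability is presupposed, as in [1], and any solution may be chosen.

We shall use Opial's observation [13], obtained by expanding the squares:

$$v_n\rightharpoonup w\quad\Longrightarrow\quad\|v_n-q\|^2-\|v_n-w\|^2\to\|w-q\|^2\quad(q\in H).\tag{2.3}$$

In the next two lemmas, $n$ runs through an infinite set of positive integers, and limits are taken along that set.

**Lemma 2.2.** Let $(\Theta,\varphi)$ be $(0,0)$ or a pair as in Proposition 1.1. Let $X$ be $C$ or $H$, and let $A:X\to H$ be $\nu$-inverse strongly monotone. Put $S_r=T_r^{(\Theta,\varphi)}(I-rA)$ and $Z=\mathrm{GMEP}(\Theta,\varphi,A)$, and let $p\in Z$.

(a) For $r>0$ we have $\mathrm{Fix}(S_r)=Z$, and for $x\in X$,

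$$\|S_rx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\nu}\Big)\|x-S_rx\|^2.$$

(b) Suppose that $r_n\in[a,b]\subset(0,2\nu)$, that $\{v_n\}\subset X$ is bounded, and that $\|v_n-p\|-\|S_{r_n}v_n-p\|\to0$. Then $v_n-S_{r_n}v_n\to0$, and all weak cluster points of $\{v_n\}$ lie in $Z$.

*Proof.* By definition, $u=S_rx$ means that $u\in C$, $\varphi(u)<\infty$ and

$$\Theta(u,y)+\varphi(y)-\varphi(u)\ge\Big\langle\frac{x-u}r-Ax,\;y-u\Big\rangle,\quad\forall y\in C.$$

For $u=x$ this is (1.2), so $\mathrm{Fix}(S_r)=Z$.

Now let $u=S_rx$, $u'=S_sx'$, $d=x-u$ and $d'=x'-u'$. Test the inequality for $u$ at $y=u'$ and the one for $u'$ at $y=u$, and add. By (A2) and the identity $u-u'=(x-x')-(d-d')$,

$$\begin{aligned}
\Big\langle\frac dr-\frac{d'}s,\;u-u'\Big\rangle&\ge\langle Ax-Ax',u-u'\rangle\\
&\ge\nu\|Ax-Ax'\|^2-\|Ax-Ax'\|\,\|d-d'\|\ \ge\ -\frac{\|d-d'\|^2}{4\nu}.
\end{aligned}\tag{2.4}$$

(Completing the square in this way is a familiar device; cf. [14].)

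(a) With $x'=u'=p$, (2.4) gives $2\langle d,u-p\rangle\ge-\frac r{2\nu}\|d\|^2$. Insert this into $\|x-p\|^2=\|u-p\|^2+2\langle d,u-p\rangle+\|d\|^2$.

(b) Part (a) gives $v_n-S_{r_n}v_n\to0$. Let $v_n\rightharpoonup w$ along a subsequence. Then $S_{r_n}v_n\rightharpoonup w$, so $w\in C$. Apply (2.4) with $(x,r)=(v_n,r_n)$ and $(x',s)=(w,\nu)$. Here $d'=w-S_\nu w$ is fixed, $d\to0$, $d/r_n\to0$ and $u-u'\rightharpoonup d'$. In the limit,

$$-\|d'\|^2/\nu\ge-\|d'\|^2/(4\nu).$$

Hence $d'=0$, that is, $w\in Z$. ∎

The recursion in the next proof appears in [11, proof of Theorem 3.1], where it is summed into a weighted residual estimate. An induction is enough here.

**Lemma 2.3.** Let $p\in\bigcap_k\mathrm{Fix}(T_k)$.

(a) $W_n$ is nonexpansive and $W_np=p$.

(b) Suppose that $\{v_n\}$ is bounded and $\|v_n-p\|-\|W_nv_n-p\|\to0$. Then $v_n-W_nv_n\to0$, and all weak cluster points of $\{v_n\}$ lie in $\bigcap_k\mathrm{Fix}(T_k)$.

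*Proof.* Downward induction on $k$ shows that every $U_{n,k}$ is nonexpansive and fixes $p$. This gives (a), and also $\Delta_{n,k}:=\|v_n-p\|^2-\|U_{n,k}v_n-p\|^2\ge0$. The identity $\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2$ yields

$$\Delta_{n,k}\ge\lambda_k\Delta_{n,k+1}+\lambda_k(1-\lambda_k)\|T_kU_{n,k+1}v_n-v_n\|^2\quad(k\le n).$$

By hypothesis $\Delta_{n,1}\to0$. Induction on $k$ therefore gives $\Delta_{n,k}\to0$ for each fixed $k$, and with it

$$U_{n,k}v_n-v_n=\lambda_k(T_kU_{n,k+1}v_n-v_n)\to0.$$

The case $k=1$ is the first claim of (b). If $v_n\rightharpoonup w$ along a subsequence, then

$$\|v_n-T_kw\|=\|T_kU_{n,k+1}v_n-T_kw\|+o(1)\le\|U_{n,k+1}v_n-w\|+o(1)=\|v_n-w\|+o(1),$$

and (2.3) forces $T_kw=w$. ∎

**Proof of Theorem 2.1.** Put $D=\mu F-\gamma f$, $\delta=\tau-\gamma l\in(0,1]$ and $m=M+N$. The first two lines of (2.1) consist of $m$ steps of the kind treated in Lemma 2.2. Denote the successive points by $x_n=x_n^0,x_n^1,\dots,x_n^m=z_n$, and the solution set belonging to the $j$-th step by $Z_j$.

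*Step 1. The point $x^*$.* Expanding the square shows that $I-\mu F$ is $(1-\tau)$-Lipschitzian. Hence, as in [5], the mapping $I-\sigma_n\mu F=(1-\sigma_n)I+\sigma_n(I-\mu F)$ is $(1-\sigma_n\tau)$-Lipschitzian. Also, $I-D$ is $(1-\delta)$-Lipschitzian.

Let $S$ be some $T_k$, or the mapping $S_\nu$ of Lemma 2.2 belonging to some $Z_j$. Then $\mathrm{Fix}(S)$ consists of those $q$ in the domain of $S$ for which $\|Sx-q\|\le\|x-q\|$ at every $x$ in that domain (for the converse inclusion take $x=q$). Each of these inequalities is affine in $q$, so $\Omega$ is closed and convex; cf. [15]. The contraction $P_\Omega(I-D)$ thus has a unique fixed point $x^*$. By the characterization of $P_\Omega$, its fixed points are exactly the solutions in $\Omega$ of (2.2).

*Step 2. A one-step estimate.* Fix $p\in\Omega$ and put $t_n=\|x_n-p\|$. By Lemma 2.2(a),

$$\|z_n-p\|=\|x_n^m-p\|\le\dots\le\|x_n^0-p\|=t_n.\tag{2.5}$$

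With $g_n=\gamma f(y_n)-VW_ny_n$, the implicit equation becomes

$$y_n=\beta_nz_n+(1-\beta_n)W_ny_n+\alpha_ng_n.\tag{2.6}$$

Since $\|W_ny_n-p\|\le\|y_n-p\|$ and $\inf_n\beta_n>0$, there is a constant $K>0$ with $\|g_n\|/\beta_n\le\frac K2(1+\|y_n-p\|)$ for all $n$. The triangle inequality in (2.6) gives

$$\|y_n-p\|\le\|z_n-p\|+\frac{\alpha_n}{\beta_n}\|g_n\|\le\|z_n-p\|+\frac{K\alpha_n}2(1+\|y_n-p\|).$$

From now on let $n$ be so large that $K\alpha_n\le1$. The last inequality first gives $1+\|y_n-p\|\le2(1+t_n)$, and then

$$\|y_n-p\|\le\|z_n-p\|+K\alpha_n(1+t_n).\tag{2.7}$$

Finally,

$$x_{n+1}-p+\sigma_nDp=\sigma_n\gamma\big(f(y_n)-f(p)\big)+(I-\sigma_n\mu F)W_ny_n-(I-\sigma_n\mu F)p.$$

By Step 1 the right side has norm at most $(1-\delta\sigma_n)\|y_n-p\|$. With (2.5) and (2.7) we obtain

$$\|x_{n+1}-p+\sigma_nDp\|\le(1-\delta\sigma_n)t_n+K\alpha_n(1+t_n).\tag{2.8}$$

*Step 3. Let $J$ be an infinite set of indices along which $\{t_n\}$ is bounded and $\limsup(t_n-t_{n+1})\le0$. Then all weak cluster points of $\{x_{n+1}\}_{n\in J}$ lie in $\Omega$.*

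Work along $J$. By (2.5) and (2.7), the points $x_n^j$, $y_n$, $W_ny_n$ and $g_n$ are bounded. Therefore

$$x_{n+1}-W_ny_n=\sigma_n(\gamma f(y_n)-\mu FW_ny_n)\to0.$$

Consequently each term of the list

$$t_n,\quad t_{n+1},\quad\|W_ny_n-p\|,\quad\|y_n-p\|,\quad\|x_n^m-p\|,\quad\dots,\quad\|x_n^0-p\|=t_n$$

is at most the next term plus $o(1)$. The list ends where it begins, so any two of its terms differ by $o(1)$.

Lemma 2.2(b) now applies to each $\{x_n^{j-1}\}$, and Lemma 2.3(b) applies to $\{y_n\}$. They give $x_n^{j-1}-x_n^j\to0$ and $y_n-W_ny_n\to0$. By (2.6),

$$y_n-z_n=\beta_n^{-1}\big((1-\beta_n)(W_ny_n-y_n)+\alpha_ng_n\big)\to0.$$

Thus $x_n^0,\dots,x_n^m,y_n$ and $x_{n+1}$ have the same weak cluster points along $J$. The two lemmas place these points in every $Z_j$ and every $\mathrm{Fix}(T_k)$, hence in $\Omega$.

*Step 4. Proof of (I).* Take $p=x^*$ and $\theta=\delta/3$, and fix $\varepsilon>0$. We claim that

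$$t_{n+1}\le\max\{\varepsilon,\ (1-\theta\sigma_n)t_n\}\quad\text{for all large }n.\tag{2.9}$$

Suppose that this inequality fails on an infinite set $J$. After discarding finitely many indices, we have $K\alpha_n\le\theta\sigma_n$ on $J$. For $n\in J$, the right side of (2.8) is then at most

$$(1-2\theta\sigma_n)t_n+K\alpha_n\le(1-\theta\sigma_n)^2t_n+K\alpha_n\le(1-\theta\sigma_n)t_{n+1}+K\alpha_n.$$

Take the inner product of $x_{n+1}-p+\sigma_nDp$ with $x_{n+1}-p$, apply the Cauchy–Schwarz inequality, cancel $t_{n+1}^2$ and divide by $\sigma_n$. This gives

$$\theta t_{n+1}^2\le\langle Dp,\,p-x_{n+1}\rangle+K\frac{\alpha_n}{\sigma_n}t_{n+1}\quad(n\in J).\tag{2.10}$$

In particular $t_{n+1}\le\|Dp\|/\theta+1$ on $J$. Since $(1-\theta\sigma_n)t_n<t_{n+1}$, the numbers $t_n$ are also bounded on $J$, and $t_n-t_{n+1}<\theta\sigma_nt_n\to0$. By Step 3, $x_{n+1}\rightharpoonup w\in\Omega$ along a subsequence of $J$. As $t_{n+1}>\varepsilon$ there, (2.10) and (2.2) give

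$$\theta\varepsilon^2\le\langle Dp,p-w\rangle\le0,$$

a contradiction. This proves (2.9).

Iterating (2.9) from a large index $n_0$, we get

$$t_{n+1}\le\max\Big\{\varepsilon,\ t_{n_0}\prod_{i=n_0}^n(1-\theta\sigma_i)\Big\}.$$

The product tends to $0$ because $\sum\sigma_i=\infty$. Hence $\limsup t_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to x^*$.

*Step 5. Proof of (II).* Let $p\in\Omega$ be arbitrary, and put $c_n=K\alpha_n+\sigma_n\|Dp\|$. By (2.8), $1+t_{n+1}\le(1+c_n)(1+t_n)$ for large $n$. So $(1+t_n)/\prod_{i<n}(1+c_i)$ is eventually nonincreasing. The product converges because $\sum c_i<\infty$, and therefore $\lim\|x_n-p\|$ exists.

Thus $\{x_n\}$ is bounded, and Step 3, with $J$ the set of all indices, puts its weak cluster points in $\Omega$. If $w,w'$ are two of them, then $\|x_n-w'\|^2-\|x_n-w\|^2$ converges. By (2.3), its limit equals both $\|w-w'\|^2$ and $-\|w-w'\|^2$. Hence $w=w'$, and $\{x_n\}$ converges weakly to a point of $\Omega$. ∎

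## 3 Concluding Remarks

The theorem and its proof compare with earlier work as follows.

(i) Theorem 2.1 contains [1, Theorem 2.1]. Four hypotheses made there were not used:

- $\|x_n-x_{n+1}\|\to0$ in part (I);
- $\limsup\beta_n<1$;
- strong positivity of $V$ with a constant $\bar\gamma>\gamma l$;
- $\sup_n\lambda_n<1$.

For the related scheme in [11], Sulaver already works without the first and the last of these.

(ii) The analysis in [11] uses firm nonexpansiveness, a formula comparing resolvents with different parameters, descent constants for compositions, and a residual estimate for the complete iteration operator. These estimates also yield rates under an error bound, which we do not consider. For convergence of (2.1), inequality (2.4) alone gives both the descent and the identification of weak limits for all $M+N$ steps. The closed list in Step 3 makes estimates for compositions unnecessary, and no quadratic estimate is needed for the implicit step.

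(iii) The strong convergence proofs in [10,11] first bound the orbit. They then argue twice: once along the indices where the distance to the limit increases, and once for a convergent sequence of distances, using a recursion of the type in Xu's lemma [16]. Step 4 modifies Maingé's idea [8] by selecting the indices where the distance fails to contract by the factor $1-\theta\sigma_n$. At those indices boundedness comes from (2.10) itself, and at all other indices the contraction holds by definition. The single bound (2.9) therefore replaces all three stages.
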